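# Link Rate Selection with Optimal Second-Order Regret under a Batch Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study link rate selection when the success probabilities are unknown but monotone, the horizon $T$ is unknown, and policy updates are limited. Chen, Tang, Wang and Song bounded the regret by $(1+\epsilon)C_0\log T+\mathcal O(N/\epsilon^2)$ with $\mathcal O(N\log T)$ batches, where $N$ is the number of rates. We replace $C_0$ by the optimal constant $C\le C_0$ and determine the optimal second-order term, including its coefficient, for smooth batch budgets strictly between the orders $\log\log T$ and $\log T/\log\log T$. For example, with $(1+o(1))(\log T)^\beta$ batches and $0<\beta<1$, our algorithm has regret at most $C\log T+(\frac{C}{2\beta}+o(1))(\log T)^{1-\beta}$ on every channel with a unique best rate. No policy whose regret is polynomial in $\log T$ and the inverse gap has a smaller coefficient, even with adaptive and randomized batches. The key structural fact is that the linear program defining $C$ always has a unique dual solution.**

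***Index Terms*—link rate selection, batched bandits, structured bandits, second-order regret**

## I. Introduction

A transmitter that receives only ACK/NACK feedback has to find the best link rate by trial. This is a multi-armed bandit problem with extra structure, since a higher rate never has a higher success probability. Index policies and Thompson Sampling (TS) were adapted to it in [2]–[4]. The smallest possible coefficient $C$ of $\log T$ in the regret is given by the Graves–Lai bound [5], which is studied for monotone rates in [4]. General algorithms for structured bandits approach or attain such constants [6]–[8], but they may change their policy in every slot.

Batched bandits [9], [10] model the cost of these changes. Building on [11], Chen et al. [1] proposed Modified Batched Thompson Sampling (MBTS) for rate selection. It needs no knowledge of $T$ and uses $\mathcal O(N\log T)$ batches. Their main theorem bounds its regret by $(1+\epsilon)C_0\log T+\mathcal O(N/\epsilon^2)$. The constant $C_0$ ignores monotonicity, and balancing the two terms in $\epsilon$ leaves a remainder of order $(\log T)^{2/3}$.

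Stronger results are known for unstructured arms. With a known horizon, $\mathcal O(1)$ expected batches give asymptotically optimal regret [12]. With an unknown horizon, $\mathcal O(\log\log T)$ expected batches give logarithmic regret [13]. The work closest to ours is by Jin et al. [14]. They attain the optimal leading constant with $\mathcal O(\log\log T)$ batches times an iterated logarithm, and they prove that $\mathcal O(\log\log T)$ batches are too few. Recently, [15] characterized the regret under externally imposed batches up to logarithmic factors.

These results concern the leading term, so they do not show what further batches gain once that term is optimal. For unbatched, unstructured bandits, the second-order term has size $\log\log T$ [16], [17]. To our knowledge, its dependence on the batch budget has not been determined for an unknown horizon. For monotone rate selection, we know of no remainder close to $\log\log T$ even without batching.

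In this paper, we show that updates spaced $h(\log T)$ apart on the logarithmic time axis cost exactly $(C/2+o(1))h(\log T)$ beyond $C\log T$, throughout the range $\log\log T\ll h(\log T)\ll\log T$. We propose the Batched Evidence Tracking (BET) algorithm, which attains this cost, and we prove a matching lower bound. BET improves the leading constant, the remainder and the batch count of [1] at the same time. For instance, it achieves regret $C\log T+\mathcal O((\log\log T)^{1+\epsilon})$ with $o(\log T)$ batches, for any chosen $\epsilon>0$.

## II. Problem Formulation

There are $N\ge2$ rates $0\le r_1<\dots<r_N$. A transmission at rate $r_i$ in slot $t$ has outcome $x_i(t)\sim\mathrm{Bernoulli}(\theta_i)$, independently across slots. Let $\Theta$ be the set of vectors with $1\ge\theta_1\ge\dots\ge\theta_N\ge0$ for which $r_i\theta_i$ has a unique maximizer $i^\star$. Write
$$\mu^\star=r_{i^\star}\theta_{i^\star},\qquad \Delta_i=\mu^\star-r_i\theta_i,\qquad \delta(\theta)=\min_{i\ne i^\star}\Delta_i/r_N .$$
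Let $i(t)$ be the index selected in slot $t$, and let $n_i(t)$ count the uses of $r_i$ in slots $1,\dots,t$. The expected regret is $R(T)=R_\theta(T)=\sum_i\Delta_i\mathbb E[n_i(T)]$.

A policy has update times $0=\tau_0<\tau_1<\cdots$, of which the last may be infinite. At time $\tau_g$ it fixes $\tau_{g+1}$ and the rates for the batch $(\tau_g,\tau_{g+1}]$, using a random seed and the outcomes up to $\tau_g$. It does not know $T$. The number of batches is $B(T)=|\{g:\tau_g<T\}|$. This class contains MBTS and all fully sequential policies.

Let $D$ be the Bernoulli KL divergence and $D^+(x,y)=D(x,y)\mathbb I(x<y)$. Division by a zero rate gives $+\infty$. Define
$$y_j=\mu^\star/r_j,\qquad J=\{j\ne i^\star:y_j<1\},\qquad a_{ji}=\mathbb I(i\le j)D^+(\theta_i,y_j).$$
Let $A=(a_{ji})$ have rows $j\in J$ and columns $i\neq i^\star$. Vectors multiplied by $A$ are restricted to these columns. The Graves–Lai constant is the value of the following linear program and its dual:
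$$C=\min\{\Delta^\top c:\ c\ge0,\ Ac\ge\mathbf 1\}=\max\{\mathbf 1^\top w:\ w\ge0,\ A^\top w\le\Delta\}.\tag{1}$$

The constant of [1] is $C_0=\sum_{j\in J}\Delta_j/a_{jj}$. It is the cost of the feasible point with $c_j=1/a_{jj}$ on $J$ and zeros elsewhere, so $C\le C_0$. The inequality is strict whenever $\theta_i<y_j$ for some $i<j$ in $J$, because $c_j$ can then be reduced.

*Definition 1 (Spacing and budget):* A spacing is a concave $C^1$ function $h:[1,\infty)\to(0,\infty)$ with $h(u)/\log u\to\infty$ and $h(u)/u\to0$. Its budget is $\Lambda(u)=\int_1^u dv/h(v)$.

Every spacing is increasing, with $h'(u)\le h(u)/(u-1)\to0$ and $\Lambda(u)/\log u\to\infty$. The function $v(\zeta)=\Lambda^{-1}(\Lambda(u)+\zeta)$ solves $v'=h(v)$, so $0\le(\log h(v))'\le h'(u)$ for $\zeta\ge0$. Hence
$$\zeta h(u)\le\Lambda^{-1}(\Lambda(u)+\zeta)-u\le\zeta h(u)e^{\zeta h'(u)}.\tag{2}$$

*Definition 2 (Regular policy):* A policy is regular if, for some constant $\gamma$, we have $R_\theta(T)\le\gamma(\log T/\delta(\theta))^\gamma$ for all $\theta\in\Theta$ and $T\ge3$.

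Regularity is weaker than the uniform condition $\mathbb E[n_i(T)]\le\gamma\log T/\Delta_i^2$ under which the second-order lower bound of [17] is proved.

## III. Batched Evidence Tracking Algorithm

### A. Algorithm Description

Before committing to one rate until time $t$, the transmitter needs about $\log t$ units of evidence against each competitor. BET collects this evidence just before the commitment. It uses feedback to keep the amount within $o(h)$ of what is needed.

Draw $U$ uniformly from $[0,1)$. For $k\ge0$, set
$$u_k=\Lambda^{-1}(k_0+k+U),\quad t_k=\lfloor e^{u_k}\rfloor,\quad h_k=h(u_k),\quad m_k=h_k^{4/5}(\log u_k)^{1/5},$$
$$L_k=u_{k+1}+m_k,\qquad Q_k=u_{k+1}+4m_k,\qquad H_k=Q_{k+1}-Q_k .$$
Epoch $k$ consists of the slots in $(t_k,t_{k+1}]$. The test level is $L_k$ and the evidence target is $Q_k$. By (2), uniformly in $U$,
$$u_{k+1}-u_k\sim H_k\sim h_{k+1}\sim h_k,\qquad u_{k+1}\sim u_k .$$
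Fix an integer $k_0\ge1$, depending only on $N$ and $h$, so large that for all $k$ and $U$ we have $u_k\ge3$, $1\le m_k<h_k$, $t_0\ge N$, and
$$t_k+N(u_k^2+m_{k+1}+2)\le t_{k+1}/2.\tag{3}$$

At time $t_k$ and at any update inside epoch $k$, let $n_i$ and $\hat\theta_i$ be the current counts and empirical means. The leader is $\ell=\arg\max_i r_i\hat\theta_i$. All ties are broken by fixed rules. Compute
$$\underline\mu=r_\ell\Big(\hat\theta_\ell-\sqrt{2u_{k+1}/n_\ell}\Big)^+,\qquad \hat y_j=\underline\mu/r_j,$$
$$\hat a_{ji}=\mathbb I(i\le j)D^+(\hat\theta_i,\hat y_j),\qquad Z_j=\sum_{i\ne\ell}\hat a_{ji}n_i ,$$
with $Z_j=\infty$ if $\hat y_j\ge1$. The *test passes* if $Z_j\ge L_k$ for every $j\ne\ell$.

At time $t_k$, exploration is planned by the program
$$\min_{z\ge0}\sum_{i\ne\ell}(r_\ell\hat\theta_\ell-r_i\hat\theta_i)z_i\quad\text{s.t.}\quad\sum_{i\neq\ell}\hat a_{ji}z_i\ge b_j\ \text{ for all } j\ne\ell\text{ with }\hat y_j<1-\tfrac1{u_k},\tag{4}$$
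where $b_j=H_k+m_k$ if $Z_j<Q_k$, and $b_j=H_k-m_k$ otherwise.

**Algorithm 1** Batched Evidence Tracking (BET)

Initialize $s=0$ and use the rates in round-robin order until $t_0$. Then, for $k=0,1,\dots$:

1. *Planned probes.* Update the statistics and solve (4). Set $P_{k,i}=\lceil z_i\rceil$ for $i\ne\ell$ and $P_{k,\ell}=0$. If (4) is infeasible or $\max_iz_i>u_k^2$, set $P_k=0$.
2. *Forced probes.* If $\underline\mu\le r_{N-1}$, set $f_{k,i}=(\lceil m_{k+1}\rceil-n_i(t_k))^+$ for every $i$. Otherwise set $f_k=0$.
3. Reserve the last $\sum_i(P_{k,i}+f_{k,i})$ slots of the epoch.
4. *Repairs.* While unreserved slots remain and the test fails, run round-robin for $Nq_s$ slots, where $q_s=2^{2^s}$. If the unreserved slots run out first, abandon the repair. Otherwise increase $s$ by one and update the statistics.
5. Use the leader in the remaining unreserved slots. In the reserved slots, use each rate $r_i$ exactly $P_{k,i}+f_{k,i}$ times.

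Several ingredients have precedents. Combining an evidence test, an estimated Graves–Lai program and forced exploration follows [6]; see also [7], [8]. Randomly shifted grids are classical in online search [18], and re-solving a linear program to absorb random deviations is used in revenue management [19]. Our contribution is the control of the evidence to precision $o(h)$ at every $\theta\in\Theta$.

### B. Performance Analysis

We first bound the number of batches. The bound holds on every sample path and does not involve $N$.

*Theorem 1:* For $T\ge3$, BET satisfies
$$B(T)\le\Lambda(\log T)+\log_2\log_2T+2=(1+o(1))\Lambda(\log T).$$

*Proof:* Updates occur at time $0$, at the times $t_k$, and after completed repairs. If $t_k<T$, then $k+1<\Lambda(\log T)$. If repair $s$ is completed before $T$, then $2^{2^s}\le T$. ∎

The next theorem is our improvement of [1, Theorem 2].

*Theorem 2:* Let $h$ be a spacing and write $u=\log T$. For every $\theta\in\Theta$, BET satisfies
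$$R(T)\le C\Big(u+\frac{h(u)}2\Big)+\mathcal O\Big(h(u)^{4/5}(\log u)^{1/5}+\frac{h(u)^2}{u}\Big).\tag{5}$$
The error term is $o(h(u))$, and its constant depends on $\theta$, the rates and $h$. If $\mu^\star>r_{N-1}$, then $R(T)=\mathcal O(1)$. Moreover, BET is regular: for a constant $K_0$ depending only on $N$ and $h$,
$$R_\theta(T)\le K_0r_N(\log T)^3/\delta(\theta)^4\qquad\text{for all }\theta\in\Theta,\ T\ge3.\tag{6}$$

*Proof:* See Appendices A and B. ∎

*Remark:* The evidence from order $\log T$ probes fluctuates by order $\sqrt{\log T}$, which can be far larger than $h(\log T)$. These fluctuations do not appear in (5) because their cost is linear and has mean zero. The linearity comes from the following lemma, which needs no non-degeneracy assumption.

*Lemma 1:* For every $\theta\in\Theta$, the dual program in (1) has a unique solution $w$. Furthermore, let $(\hat A,\hat\Delta,\hat b)$, with $\hat A\ge0$, lie in a small enough neighborhood of $(A,\Delta,\mathbf 1)$. Then $\min\{\hat\Delta^\top z:z\ge0,\hat Az\ge\hat b\}$ is attained, its solutions are uniformly bounded, and each solution satisfies
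$$(A^\top w)_i<\Delta_i\ \Rightarrow\ z_i=0,\qquad\quad w_j>0\ \Rightarrow\ (\hat Az)_j=\hat b_j.\tag{7}$$

*Proof:* The case $J=\varnothing$ is trivial. Otherwise, fix a primal solution $c$ with tight rows $j_1<\dots<j_d$, and put $j_0=0$.

We claim that each interval $(j_{g-1},j_g]$ contains an index $i_g$ with $c_{i_g}a_{j_gi_g}>0$. For $g=1$, this follows from $(Ac)_{j_1}=1$. For $g>1$, we have $y_{j_g}<y_{j_{g-1}}$, and $D^+(\theta_i,\cdot)$ is strictly increasing wherever it is positive. Therefore
$$\sum_{i\le j_{g-1}}c_iD^+(\theta_i,y_{j_g})<\sum_{i\le j_{g-1}}c_iD^+(\theta_i,y_{j_{g-1}})=1 .$$
Since row $j_g$ is tight, the claim follows.

By complementary slackness, every dual solution vanishes outside the tight rows and satisfies
$$\sum_{g'\ge g}w_{j_{g'}}a_{j_{g'}i_g}=\Delta_{i_g},\qquad g=1,\dots,d.$$
This system is triangular with a positive diagonal, so $w$ is unique.

In the perturbed program, the point with $z_j=\hat b_j/\hat a_{jj}$ on $J$ and zeros elsewhere is feasible and has bounded cost. The costs $\hat\Delta_i$ are bounded away from zero, so solutions exist and are bounded. Dual solutions are also bounded, since $\hat w_j\le\hat\Delta_j/\hat a_{jj}$.

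As the perturbation vanishes, any limit of optimal pairs is feasible for (1) and has equal objective values. Uniqueness gives $\hat w\to w$. For small perturbations, $w_j>0$ therefore implies $\hat w_j>0$, and $(A^\top w)_i<\Delta_i$ implies $(\hat A^\top\hat w)_i<\hat\Delta_i$. Complementary slackness yields (7). ∎

### C. Matching Lower Bound

The converse constrains only the expected number of batches, and only at the channel under consideration.

*Theorem 3:* Fix a regular policy and $\theta\in\Theta$. Then $R(T)\ge C\log T-\mathcal O(\log\log T)$. If $h$ is a spacing and $\liminf_{T}\mathbb E_\theta[B(T)]/\Lambda(\log T)\le1$, then also
$$\limsup_{T\to\infty}\frac{R(T)-C\log T}{h(\log T)}\ge\frac C2.\tag{8}$$

*Proof:* See Appendix C. ∎

By Theorems 1–3, the minimum of the left side of (8) over regular policies within the budget is exactly $C/2$. BET attains it at all $\theta\in\Theta$ simultaneously.

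## IV. Numerical Examples

Table I evaluates the trade-off for three families of spacings. Here $\kappa>0$ and $C>0$, and the last two columns hold up to a factor $1+o(1)$.

**TABLE I.** Optimal second-order regret under different budgets

| $h(u)$ | Batches | Regret beyond $C\log T$ |
|---|---|---|
| $\dfrac{u}{2\kappa(2+\log u)}$ | $\kappa(\log\log T)^2$ | $\dfrac{C\log T}{4\kappa\log\log T}$ |
| $\dfrac{u^{1-\beta}}{\kappa\beta}$, $0<\beta<1$ | $\kappa(\log T)^\beta$ | $\dfrac{C(\log T)^{1-\beta}}{2\kappa\beta}$ |
| $\dfrac{(1+\log u)^\alpha}{\kappa}$, $1<\alpha\le2$ | $\dfrac{\kappa\log T}{(\log\log T)^\alpha}$ | $\dfrac{C(\log\log T)^\alpha}{2\kappa}$ |

In particular, for regular policies, order $(\log T)^{1/3}$ batches are necessary and sufficient for regret $C\log T+\mathcal O((\log T)^{2/3})$.

We also evaluate (1) on the two 802.11g channels in [1], whose rates are $[6,9,12,18,24,36,48,54]$ Mbit/s. The gradual channel $\theta=[0.95,0.9,0.8,0.65,0.45,0.25,0.15,0.1]$ has $C_0\approx830$ and $C\approx759$.

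The steep channel $\theta=[0.99,0.98,0.96,0.93,0.9,0.1,0.06,0.04]$ has $J=\{6,7,8\}$. The solutions of (1) are $(c_6,c_7,c_8)\approx(1.816,1.223,0.591)$ and $w\approx(7.61,5.32,54.14)$. Hence $C\approx67.1$, about half of $C_0\approx135.7$. These numbers compare asymptotic guarantees, and we make no claim about short horizons.

## V. Conclusion

We determined the optimal second-order regret of monotone link rate selection as a function of the batch budget. BET attains it with a pathwise bound on the number of updates, and the lower bound covers adaptive and randomized regular policies. Our results do not cover the two endpoint budgets. In particular, we do not determine the coefficient of $\log\log T$ when the budget has order $\log T/\log\log T$ or more.

## Appendix A: Proof of Theorem 2

We condition on $U$ until we average over it explicitly. The constant $K$ may change from line to line. It depends on $\theta$, the rates and $h$, but not on $k$ or $U$. The same holds for all $o(\cdot)$ terms and for the threshold in "large $k$". The constant $K_0$ depends only on $N$ and $h$. Note that $u_k\ge k+3$ and that $m_k$ is increasing.

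We may assume that the successive outcomes at each rate are read from an i.i.d. sequence, and that these sequences are independent. Let $\hat\theta_{i,n}$ be the mean of the first $n$ outcomes at rate $r_i$. Define
$$F_k=\big\{|\hat\theta_{i,n}-\theta_i|<\sqrt{2u_{k+1}/n}\ \text{ for all } i \text{ and } n\le t_{k+1}\big\}.$$
Hoeffding's inequality gives
$$t_{k+1}\mathbb P(\overline{F_k})\le2Ne^{-2u_{k+1}}.\tag{9}$$

*Lemma 2:* (a) The expected number of slots in epoch $k$ in which a sub-optimal rate is used as the leader is at most $K_0u_k^{-2}$. (b) On $F_k$, repairs occupy at most $K_0u_k^2/\delta^4$ slots of epoch $k$, where $\delta=\delta(\theta)$.

*Proof:* (a) Write $L=L_k$ and $V_i=\max_{n\le t_{k+1}}nD^+(\hat\theta_{i,n},\theta_i)$. On $F_k$ we have $\underline\mu<\mu^\star$, so $\hat y_{i^\star}<\theta_{i^\star}\le\theta_i$ for all $i\le i^\star$. If the test passes with $\ell\ne i^\star$, then $\sum_iV_i\ge Z_{i^\star}\ge L$.

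We bound the probability of this event by peeling, as in [20], [21]. Ville's inequality for the likelihood ratio gives the maximal Chernoff bound
$$\mathbb P\big(\exists n\ge\nu:D^+(\hat\theta_{i,n},\theta_i)\ge x\big)\le e^{-\nu x}.$$
Cover $[1,t_{k+1}]$ by at most $2L^2$ intervals $[\nu,\nu e^{1/L})$. This yields $\mathbb P(V_i\ge v)\le2L^2e^{-v(1-1/L)}$ for $v\ge0$.

If $\sum_iV_i\ge L$, the integers $\lfloor\min(V_i,L)\rfloor$ sum to at least $L-N$. There are at most $(L+1)^N$ such integer vectors, and the $V_i$ are independent. Thus
$$\mathbb P\Big(\sum_iV_i\ge L\Big)\le(L+1)^N(2L^2)^Ne^{N+1-L}.$$
Multiplying by $t_{k+1}$ gives at most $K_0u_k^{3N}e^{-m_k}$. Since $m_k/\log u_k\to\infty$, this and (9) prove (a).

(b) Suppose that $F_k$ holds and all counts are at least $72L/\delta^2$. Every confidence radius is then at most $\delta/6$. Hence $\ell=i^\star$ and $\hat y_j-\hat\theta_j\ge\delta/2$ for $j\ne i^\star$. Pinsker's inequality gives $Z_j\ge n_j\delta^2/2\ge L$, so the test passes.

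Repair $s\ge1$ can therefore start only if $q_{s-1}<72L/\delta^2$. Since $q_s=q_{s-1}^2$ and the repairs in one epoch have distinct indices, their total length is at most $2N(72L/\delta^2)^2$. ∎

At most $\log T$ epochs begin before $T$, and each has $u_k<\log T$ and at most $K_0u_k^2$ probes. Together with Lemma 2 and (9), this proves (6).

We turn to (5), first for $\mu^\star\le r_{N-1}$. Let
$$\eta_k=(\log u_k/h_k)^{1/5}\to0,\qquad p_k=\eta_k^4h_k=(\log u_k)/\eta_k .$$
Since $m_k=\eta_kh_k$, we have
$$p_k+\sqrt{p_kh_k}+h_k\sqrt{p_k/m_k}=o(m_k).\tag{10}$$

Define the martingales $M_i(t)=\sum_{t'\le t}\mathbb I(i(t')=i)(x_i(t')-\theta_i)$. Let $G_k$ be the event that
$$|M_i(t)-M_i(\tau)|^2\le p_k\,(n_i(t)-n_i(\tau))$$
for all $i$, both $\tau\in\{0,t_k\}$, and all $\tau\le t\le t_{k+1}$. Applying Hoeffding's maximal inequality to each dyadic range of $n_i(t)-n_i(\tau)$ gives $\mathbb P(\overline{G_k})\le Ku_ke^{-p_k}$. This decays faster than every power of $u_k$.

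For $j\in J$, let $I_j=\{i:a_{ji}>0\}$ and define the log-likelihood ratio
$$W_j(t)=\sum_{i\in I_j}\big(a_{ji}n_i(t)+\phi_{ji}M_i(t)\big),\qquad\phi_{ji}=\log\frac{\theta_i(1-y_j)}{y_j(1-\theta_i)},$$
with $\phi_{ji}=0$ if $\theta_i=0$. The tracking error is $d_j(k)=W_j(t_k)-Q_k$.

Let $X_k$ count the slots up to $t_k$ that use a sub-optimal rate and are not planned probes. There are at most $Ku_k^3$ planned probes up to $t_k$, so
$$\mathbb E[W_j(t_k)]=(A\,\mathbb E[n(t_k)])_j,\qquad|W_j(t_k)|\le K(u_k^3+X_k).\tag{11}$$
The following lemma, proved in Appendix B, describes a single epoch.

*Lemma 3:* For large $k$, the following hold on $G_k$.

(a) $P_{k,i}=0$ whenever $(A^\top w)_i<\Delta_i$.

(b) $W_j(t_k)\ge0$ for $j\in J$. If $d_j(k)\ge-2m_k$ for all $j\in J$, then the test passes at $t_k$.

(c) For $j\in J$,
$$d_j(k+1)\ge\min\{d_j(k)+m_k/2,\ -2m_k\}.$$

(d) If $w_j>0$, then
$$d_j(k+1)\le\max\{d_j(k)-m_k/2,\ 2m_k\}+K(X_{k+1}-X_k).$$

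Let $k'$ be the first index with $u_{k'}\ge u_k^{1/4}$, and let $E_k=\bigcap_{l=k'}^kG_l$. By a union bound, $\mathbb P(\overline{E_k})$ also decays faster than every power of $u_k$.

*Lemma 4:* For large $k$, on $E_k$, epoch $k$ contains no repair, and $d_j(k)\le2m_k+KX_k$ whenever $w_j>0$.

*Proof:* For large $k$ we have $u_{k'}\le2u_k^{1/4}$, and $\eta_l\ge u_k^{-1/5}$ for $k'\le l\le k$. Also $\sum_{l=k'}^{k-1}h_l\sim u_k$. Hence $\sum_{l=k'}^{k-1}m_l\ge u_k^{4/5}/2$. By Lemma 3(b) and (11),
$$-Ku_k^{1/4}\le d_j(k')\le K(u_k^{3/4}+X_{k'}).$$
Iterating Lemma 3(c) gives
$$d_j(k)\ge\min\{-Ku_k^{1/4}+u_k^{4/5}/4,\ -2m_k\}=-2m_k,$$
so the test passes at $t_k$. Iterating Lemma 3(d) gives
$$d_j(k)\le\max\{Ku_k^{3/4}-u_k^{4/5}/4,\ 2m_k\}+KX_k=2m_k+KX_k.\qquad∎$$

We can now bound $X_k$. The initial slots contribute at most $K$, and the forced probes at most $N\lceil m_k\rceil$. By Lemma 2(a), wrong leaders contribute at most $K$ in expectation. By Lemmas 2(b) and 4, the expected length of the repairs in a large epoch $l$ is at most
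$$Ku_l^2\,\mathbb P(\overline{E_l})+t_{l+1}\mathbb P(\overline{F_l})\le Ku_l^{-2}.$$
The earlier epochs have bounded total length. Therefore
$$\mathbb E[X_k]\le Km_k.\tag{12}$$
Use Lemma 4 on $E_k$ and (11) on its complement. Whenever $w_j>0$, this gives
$$\mathbb E[W_j(t_k)]\le Q_k+2m_k+K\mathbb E[X_k]+Ku_k^3\,\mathbb P(\overline{E_k})\le u_{k+1}+Km_k.$$

The regret of the planned probes in epoch $l$ is
$$\Delta^\top P_l=w^\top AP_l+(\Delta-A^\top w)^\top P_l.$$
The second term is always at most $Ku_l^2$. By Lemma 3(a), it vanishes on $G_l$ for large $l$, so its expectations have a bounded sum. Since $\sum_{l<k}P_l\le n(t_k)$ and $\sum_jw_j=C$, we obtain
$$\mathbb E\Big[\sum_{l<k}\Delta^\top P_l\Big]\le\sum_jw_j\mathbb E[W_j(t_k)]+K\le Cu_{k+1}+Km_k.\tag{13}$$

Now let $u=\log T$ be large and choose $k$ with $u_k\le u<u_{k+1}$, so that $t_k\le T\le t_{k+1}$. The probes of epoch $k$ lie in its last $Ku^2$ slots. By (12) and (13), the regret conditional on $U$ is at most
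$$Cu_{k+1}+Km_{k+1}+Ku^2\,\mathbb I(t_{k+1}-T\le Ku^2).\tag{14}$$

Finally, we average over $U$. The variable $\zeta=\Lambda(u_{k+1})-\Lambda(u)$ is uniform on $(0,1]$. By (2),
$$\mathbb E[u_{k+1}]\le u+\tfrac12h(u)e^{h'(u)}\le u+\tfrac12h(u)+Kh(u)^2/u.$$
Also $m_{k+1}\le Kh(u)^{4/5}(\log u)^{1/5}$. The event in (14) implies $\zeta h(u)\le u_{k+1}-u\le Ku^2/T$, so its probability is at most $Ku^2/T$. This proves (5) when $\mu^\star\le r_{N-1}$.

Suppose instead that $\mu^\star>r_{N-1}$, so that $i^\star=N$ and $C=0$. We show at the end of Appendix B that, for large $k$, epoch $k$ has no regret on $G_k$. By Lemma 2 and (9), its expected regret is then at most $Ku_k^2\,\mathbb P(\overline{G_k})+Ku_k^{-2}$. These terms are summable, so $R(T)=\mathcal O(1)$. ∎

## Appendix B: Proof of Lemma 3

Assume that $G_k$ holds, $k$ is large and $\mu^\star\le r_{N-1}$. Statistics without a time argument are evaluated at $t_k$. If $\theta_i\in\{0,1\}$, then $\hat\theta_i=\theta_i$ almost surely, so there is no estimation error at that rate.

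**Step 1: Accuracy of the estimates.** Since $p_k<2u_{k-1}$, we have $\underline\mu<\mu^\star\le r_{N-1}$ at times $t_{k-2}$, $t_{k-1}$ and $t_k$. The forced probes therefore ensure $n_i(t_{k-1})\ge m_{k-1}$ and $n_i(t_k)\ge m_k$ for all $i$.

Throughout $[t_{k-1},t_k]$, all estimation errors are at most $\sqrt{p_k/m_{k-1}}=o(1)$, so the leader is $i^\star$. By (3), epoch $k-1$ has at least $t_k/2$ unreserved slots, which are spent on round-robin or on $i^\star$. Thus $n_{i^\star}(t_k)\ge t_k/(2N)-1$, and
$$0\le y_j-\hat y_j\le e^{-u_k/3}\qquad\text{whenever } r_j>0.\tag{15}$$
In particular, the rows of (4) are exactly those in $J$.

Let $j\notin J\cup\{i^\star\}$. Either $Z_j=\infty$, or $y_j=1$ and $\theta_j<1$. In the latter case, (15) gives
$$Z_j\ge m_k\big((1-\hat\theta_j)u_k/3-\log2\big)\ge L_k.$$
So these indices do not make the test fail.

**Step 2: Comparison of $Z_j$ and $W_j$.** Fix $j\in J$. Since $M_i=o(n_i)$, we have
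$$W_j\ge\tfrac12\sum_{i\in I_j}a_{ji}n_i\ge0.$$
For every $i$, the inequality $D(x,y)\le(x-y)^2/(y(1-y))$ gives $n_iD(\hat\theta_i,\theta_i)\le Kp_k$.

For $i\in I_j$, we have $\hat\theta_i<\hat y_j$ and the identity
$$n_iD(\hat\theta_i,y_j)=a_{ji}n_i+\phi_{ji}M_i+n_iD(\hat\theta_i,\theta_i).$$
Replacing $y_j$ by $\hat y_j$ changes the left side by at most $Kn_ie^{-u_k/3}$. For $i\le j$ outside $I_j$, we have $\hat y_j\le y_j\le\theta_i$, so $0\le\hat a_{ji}n_i\le n_iD(\hat\theta_i,\theta_i)$. Summing over $i$ gives
$$|Z_j-W_j|\le Kp_k+W_j/u_k.$$
By (10), for any level $0\le Q\le2u_k$,
$$W_j\ge Q+\tfrac{m_k}2\ \Rightarrow\ Z_j\ge Q,\qquad W_j\le Q-\tfrac{m_k}2\ \Rightarrow\ Z_j<Q.\tag{16}$$
Both $L_k$ and $Q_k$ are such levels. Since $Q_k-2m_k=L_k+m_k$, part (b) follows.

**Step 3: Accuracy of the plan.** The function $D^+$ is locally Lipschitz on $(0,1)^2$, and it is locally Lipschitz in its second argument when the first is $0$ or $1$. Hence
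$$|\hat a_{ji}-a_{ji}|\le K\big(\sqrt{p_k/m_k}+e^{-u_k/3}\big).$$
The costs in (4) are $\Delta_i+o(1)$, and $b_j/H_k=1+o(1)$. Lemma 1 therefore applies to $z/H_k$. It gives $\max_iz_i\le Kh_k\le u_k^2$, so the plan is accepted, and (7) proves part (a).

Rounding changes each coordinate by at most one. By (7) and (10),
$$(AP_k)_j\ge b_j-o(m_k)\quad(j\in J),\qquad(AP_k)_j\le b_j+o(m_k)\quad(w_j>0).\tag{17}$$

**Step 4: Change of the evidence.** Write
$$S=\sum_ia_{ji}\big(n_i(t_{k+1})-n_i(t_k)\big)=(AP_k)_j+S',$$
where $0\le S'\le K(X_{k+1}-X_k)$. On $G_k$,
$$|W_j(t_{k+1})-W_j(t_k)-S|\le K\sqrt{p_kS}\le K\sqrt{p_kh_k}+Kp_k+S'.$$
The last step uses $(AP_k)_j\le Kh_k$ and the AM–GM inequality. Combining this with (10) and (17), we get
$$d_j(k+1)-d_j(k)\ge b_j-H_k-m_k/2,$$
and, if $w_j>0$,
$$d_j(k+1)-d_j(k)\le b_j-H_k+m_k/2+K(X_{k+1}-X_k).$$

If $d_j(k)\le-m_k/2$, then (16) gives $b_j-H_k=m_k$, so $d_j$ increases by at least $m_k/2$. Otherwise $d_j(k+1)\ge-m_k/2-3m_k/2=-2m_k$. This proves part (c).

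If $d_j(k)\ge m_k/2$, then (16) gives $b_j-H_k=-m_k$. Otherwise $d_j(k)+b_j-H_k+m_k/2\le2m_k$. This proves part (d). ∎

It remains to verify the claim used in Appendix A for $\mu^\star>r_{N-1}$. Assume that $G_k$ holds and $k$ is large. We first show that the leader is $N$ throughout $[t_{k-1},t_k]$.

If $\underline\mu\le r_{N-1}$ at $t_{k-2}$, this follows from the forced probes as in Step 1. Otherwise the leader at $t_{k-2}$ is $N$, and $\underline\mu>0$ implies $n_N(t_{k-2})>2u_{k-1}$. Then $r_N\hat\theta_N=\mu^\star+o(1)>r_{N-1}$ until $t_k$, so the leader remains $N$.

In both cases $n_N(t_k)\ge t_k/(2N)-1$, and hence $\underline\mu>r_{N-1}$ at $t_k$. The test passes, there are no forced probes, and (4) has positive costs and no constraints. Epoch $k$ therefore uses only $r_N$.

## Appendix C: Proof of Theorem 3

We may assume $C>0$. Fix a spacing $h$. Constants may now also depend on the policy. Let $\sigma_T$ be the first update time greater than $T$, and set
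$$u=\log T,\qquad Y_T=\min\{\log(\sigma_T/T),\,h(u)\}.$$
The next lemma shows that the policy has already paid for the unfinished part of its current batch. The use of an alternative whose gap shrinks with $T$ follows [17].

*Lemma 5:* For large $T$, we have $R(T)\ge C(u+\mathbb E_\theta[Y_T])-K\log u$.

*Proof:* Since $Y_T\le u$, we may assume $R(T)\le2Cu$. Then $\sum_{i\ne i^\star}\mathbb E_\theta[n_i(T)]\le Ku$.

Fix $j\in J$ and define
$$\lambda_i=\max\Big\{\theta_i,\ y_j+\frac{r_N}{r_ju}\Big\}\quad(i\le j),\qquad\lambda_i=\theta_i\quad(i>j).$$
For large $u$, this vector is non-increasing and lies in $[0,1]^N$. We have $\lambda_{i^\star}=\theta_{i^\star}$, because $i^\star<j$ implies $\theta_{i^\star}>y_j$. Moreover, $r_j\lambda_j=\mu^\star+r_N/u$, and $r_i\lambda_i<\mu^\star$ for $i\notin\{j,i^\star\}$. Thus $\lambda\in\Theta$ and $\delta(\lambda)=1/u$. Also $D(\theta_i,\lambda_i)\le a_{ji}+K/u$ for $i\neq i^\star$.

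Let $\mathcal T=\{T,2T,4T,\dots\}\cap[T,Te^{h(u)}]$. This set has at most $2u$ elements, each at most $T^2$. For $t\in\mathcal T$, define
$$\mathcal E_t=\{\sigma_T\ge t,\ n_{i^\star}(t)\ge t/2\},\qquad\Phi=1+\sum_{t\in\mathcal T}t\,\mathbb I(\mathcal E_t).$$
The batch ending at $\sigma_T$ was scheduled no later than $T$. Hence $\Phi$ is a function of the seed and the first $T$ outcomes.

Under $\lambda$, each use of $i^\star$ costs $r_N/u$. Markov's inequality and regularity give
$$\mathbb E_\lambda[\Phi]\le1+\sum_{t\in\mathcal T}2uR_\lambda(t)/r_N\le u^K.$$
Under $\theta$, the same two facts show that $n_{i^\star}(t)\ge t/2$ for all $t\in\mathcal T$, except with probability at most $u^K/T$. On that event, the largest $t\in\mathcal T$ with $t\le Te^{Y_T}$ gives $\Phi\ge Te^{Y_T}/2$. Since $\Phi\geq1$ always,
$$\mathbb E_\theta[\log\Phi]\ge u+\mathbb E_\theta[Y_T]-1.$$

Apply the chain rule for KL divergence and the Donsker–Varadhan inequality to the laws of the seed and the first $T$ outcomes. This gives
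$$\sum_i\mathbb E_\theta[n_i(T)]\,D(\theta_i,\lambda_i)\ge\mathbb E_\theta[\log\Phi]-\log\mathbb E_\lambda[\Phi].$$
Therefore $(A\,\mathbb E_\theta[n(T)])_j\ge u+\mathbb E_\theta[Y_T]-K\log u$ for every $j\in J$. The lemma follows from (1). ∎

Since $Y_T\ge0$, Lemma 5 proves the first claim of Theorem 3. For the second, write the left side of (8) as $C\rho$ and assume $\rho<\infty$. Since $\log u=o(h(u))$, Lemma 5 gives
$$\limsup_{T\to\infty}\mathbb E_\theta[Y_T]/h(\log T)\le\rho.$$

Place a point at $\Lambda(\log\tau_g)$ for every finite update time $\tau_g\ge3$. Let $\zeta(\xi)\in(0,\infty]$ be the distance from $\xi$ to the next point strictly to its right.

For large $\xi$, take $v=\Lambda^{-1}(\xi)$ and $T=\lfloor e^v\rfloor$. Then $\sigma_T$ is the first update time greater than $e^v$. By (2),
$$\log(\sigma_T/T)\ge\log\sigma_T-v\ge\zeta(\xi)h(v)\ge\zeta(\xi)h(\log T).$$
It follows that
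$$\limsup_{\xi\to\infty}\mathbb E_\theta[\min\{\zeta(\xi),1\}]\le\rho.\tag{18}$$

For any $T\ge3$, the points cut $[0,\Lambda(\log T)]$ into at most $B(T)$ intervals. On an interval of length $x$, the integral of $\min\{\zeta,1\}$ is at least $\int_0^x\min\{v,1\}\,dv\ge x-\frac12$. Summing over the intervals and taking expectations,
$$\int_0^{\Lambda(\log T)}\mathbb E_\theta[\min\{\zeta(\xi),1\}]\,d\xi\ge\Lambda(\log T)-\tfrac12\mathbb E_\theta[B(T)].$$
Divide by $\Lambda(\log T)$ and let $T\to\infty$ along a sequence on which $\mathbb E_\theta[B(T)]\le(1+o(1))\Lambda(\log T)$. By (18), we conclude that $\rho\ge1/2$. ∎
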